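# A Short Proof of the Transfer Regret Bound for Meta Bandit Learning with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation learned from related bandit tasks can speed up learning on a new task. Lin and Moothedath showed that if $d$-dimensional linear bandits share a rank-$r$ representation, then spectral estimation followed by an optimistic algorithm has regret $\widetilde O(\sqrt{rdN})$ over $N$ rounds of a new task. We give a short proof of this theorem for the same algorithm, including the subspace recovery result that the original proof imports. It rests on two observations: (1) given the source rewards, the truncated spectral matrix is exactly Gaussian, and (2) the target estimator is an orthogonal projection. We obtain the original constants under weaker sample size and noise conditions. We also identify a reward normalization that the original proof implicitly uses, and show that it cannot be dropped.

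## 1 Introduction

Learning a high-dimensional bandit from scratch is expensive, and related tasks can reduce the cost. Doing so involves an *upstream* problem, estimating a common representation from source tasks, and a *downstream* problem, acting well on a target task with an imperfect estimate.

The main result of Lin and Moothedath [1] joins the two. It is the target regret bound [1, Theorem 5.2], supported by the confidence set of [1, Theorem 5.1]. Its proof imports a recovery guarantee for a truncated spectral estimator, expands the target error into four terms, and bounds each against a chosen test vector. This paper shortens both parts. Our contributions are threefold.

1. We prove the recovery guarantee by conditioning on all source rewards. This fixes the data-dependent truncation and leaves a Gaussian matrix, so that one explicit moment generating function controls the error. No sample splitting, Orlicz norm estimates, or separate signal and noise bounds are needed.

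2. We derive the confidence set from a single projection identity, which replaces the expansion and the test vector.

3. We deduce the regret bound for every rank and every regularization parameter. It equals the bound of [1] under a normalization weaker than the one needed by the proof there. Without any normalization, the printed bound is false.

Beyond basic linear algebra and Gaussian calculations, we use only the four textbook facts in Appendix A. We do not treat the source-task guarantees [1, Theorems 4.1 and 4.3], on which the transfer theorem does not depend.

## 2 Related Work

The truncated spectral estimator is due to Nayer and Vaswani [2], and [1] takes its guarantee from [3]. Vaswani [4] gave a simplified analysis of the noiseless case. It computes the threshold from independent samples, imports four results from [2], and applies Wedin's theorem. Singh and Vaswani [5] extended this route to noisy rewards. Both arguments control the whole $d\times T$ error matrix, which takes order $(d+T)r$ samples for $T$ tasks. Our linear dependence on $r$ is therefore not new. The closest step to ours is in [5], where the conditional mean of a feature given its reward is used to compute the mean of the spectral matrix. We use the entire conditional law, which also gives the concentration. Conditioning on the response is the idea behind inverse regression [6].

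For related estimators, Niu et al. [7] and Cai, Chakraborty and Kpotufe [8] obtain rates without an additive $T$. The latter work has sharper dependence on the spectrum. It exploits, as we do, the fact that the error covariance does not couple the shared subspace to its complement. Its argument passes through a general sub-Gaussian lemma and a refined perturbation inequality.

On the downstream side, the mixture martingale and the determinant potential below are standard, and we follow Abbasi-Yadkori, Pál and Szepesvári [9]. We include their short proofs. Confidence sets on an estimated subspace appear in [10], and writing ridge regression as least squares on augmented data is classical [11]. The follow-up [12] to [1] keeps the four-term expansion and also imports the recovery guarantee. We know of no shorter published proof of the transfer theorem than that of [1].

## 3 Problem Formulation

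**Notations:** We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for the Euclidean and operator norms, and put $\|x\|_V^2=x^\top Vx$. The pseudoinverse of $K$ is $K^\dagger$. For matrices with orthonormal columns, $\mathrm{SD}(B_1,B_2)=\|(I-B_1B_1^\top)B_2\|$. Throughout, $C$ is a sufficiently large absolute constant and $d\ge2$.

**Source tasks:** Task $t\in[T]$ provides $N_1$ exploration samples $y_{n,t}=x_{n,t}^\top\theta_t^\star+\eta_{n,t}$. The matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]\in\mathbb R^{d\times T}$ has rank $r$, and $B^\star\in\mathbb R^{d\times r}$ is an orthonormal basis of its range. Its extreme nonzero singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

**Assumption 3.1 (Gaussian exploration).** The variables $x_{n,t}\sim\mathcal N(0,I_d)$ and $\eta_{n,t}\sim\mathcal N(0,\sigma^2)$ are all independent.

**Assumption 3.2 (Comparable norms).** For every $t\in[T]$, $0<l\le\|\theta_t^\star\|\le u$.

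As in [1], put $\mu=u/l$. Then

$$Tl^2\le\sum_t\|\theta_t^\star\|^2\le r\sigma_{\max}^2,\qquad\text{so}\qquad u^2\le\mu^2r\sigma_{\max}^2/T.\tag{1}$$

**Target task:** We omit the task index $T+1$. The parameter $\theta^\star$ lies in the range of $B^\star$, and $\|\theta^\star\|\le S$. In round $n\in[N_2]$ the learner picks $x_n$ from a finite set $\mathcal X$ of vectors of norm at most $L$ and observes $y_n=x_n^\top\theta^\star+\eta_n$. The regret is

$$\mathcal R_{N_2}=\sum_{n=1}^{N_2}\Delta_n,\qquad\Delta_n=\max_{x\in\mathcal X}x^\top\theta^\star-x_n^\top\theta^\star.$$

Given the source data, the earlier rounds and $x_n$, the noise satisfies $\mathbb Ee^{h\eta_n}\le e^{h^2\sigma^2/2}$ for all real $h$. The formulas of [1] use this parameter $\sigma$, although the text there normalizes it to $1$. Our proofs never use that the source and target noise levels agree.

## 4 Learning the Shared Representation

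### 4.1 The Truncated Spectral Estimator

Algorithm 1 of [1] sets

$$\alpha=\frac{9\kappa^2\mu^2}{N_1T}\sum_{n,t}y_{n,t}^2,\qquad\tilde y_{n,t}=y_{n,t}\mathbf 1\{y_{n,t}^2\le\alpha\},\qquad m_t=\frac1{N_1}\sum_n\tilde y_{n,t}x_{n,t}.$$

Its estimate $\widehat B$ consists of the top $r$ left singular vectors of $M=[m_1\cdots m_T]$.

### 4.2 Main Result and Guarantee for the Estimator

**Proposition 4.1.** *Let Assumptions 3.1 and 3.2 hold, let $\delta_0>0$, and suppose that*

$$\sigma\le\min_t\|\theta_t^\star\|,\qquad N_1\ge C\max(\log d,\log T,r),\qquad N_1T\ge C\mu^2\kappa^4\frac{dr}{\delta_0^2}.\tag{2}$$

*Then $\mathrm{SD}(\widehat B,B^\star)\le\delta_0$ with probability at least $1-2d^{-10}$.*

**Remark 4.2.** For $\delta_0\ge1$ the conclusion is automatic, and (2) is not needed here or below. For $\delta_0<1$ the hypotheses of [1] imply (2). They have $r^2$ in place of $r$ in the last condition, and their noise-to-signal condition says that $\sigma^2\le c\delta_0^2\|\theta_t^\star\|^2/(r^2\kappa^4N_1)$ for each $t$, with $c$ a small constant.

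### 4.3 Proof Sketch (Details in Appendix B)

Given the rewards, the columns $m_t$ are independent Gaussian vectors. The conditional mean of $MM^\top$ is a multiple of the identity plus a positive semidefinite matrix with the same range as $B^\star$. The multiple of the identity does not affect eigenvectors. It remains to show that $MM^\top$ is near its mean, and each of its quadratic forms is a sum of squares of independent Gaussians.

## 5 Transfer to the Target Task

### 5.1 The Optimistic Algorithm

Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\Phi_n$ have rows $x_1^\top,\dots,x_n^\top$, and let $Y_n$ and $H_n$ be the vectors of the first $n$ rewards and noises. Put

$$\bar V_n=\lambda I_d+\Phi_n^\top\Phi_n,\qquad V_n=\widehat B^\top\bar V_n\widehat B,\qquad\widehat\theta_n=\widehat BV_n^{-1}\widehat B^\top\Phi_n^\top Y_n.$$

The confidence set of [1, Eq. (4)] is $\beta_n=\{\theta\in\mathbb R^d:\|\widehat\theta_n-\theta\|_{\bar V_n}\le\rho_n\}$, where

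$$\rho_n=\sigma\sqrt{2\log\frac{\det(V_n/\lambda)^{1/2}}{\delta}}+\big((1+\delta_0)\sqrt\lambda+2\sqrt nL\delta_0\big)S.$$

In round $n$, Algorithm 2 of [1] uses the set built from the rounds already played. It chooses

$$(x_n,\tilde\theta_n)\in\arg\max_{x\in\mathcal X,\ \theta\in\beta_{n-1}}x^\top\theta.$$

### 5.2 Main Results and Guarantees for the Target Task

**Theorem 5.1.** *Under the hypotheses of Proposition 4.1, with probability at least $1-\delta-2d^{-10}$, we have $\theta^\star\in\beta_n$ for all $0\le n\le N_2$. If $\delta_0=1/(L\sqrt{N_2})$, then also*

$$\rho_n\le\sigma\sqrt{r\log\Big(1+\frac{nL^2}{\lambda}\Big)+2\log\frac1\delta}+\Big(\sqrt\lambda+\frac{\sqrt\lambda}{\sqrt{N_2}L}+2\sqrt{\frac n{N_2}}\Big)S.\tag{3}$$

**Theorem 5.2.** *Suppose the hypotheses of Proposition 4.1 hold with $\delta_0=1/(L\sqrt{N_2})$, so that the last condition in (2) reads $N_1T\ge C\mu^2\kappa^4L^2drN_2$. Put*

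$$a=\sigma\sqrt{r\log\frac{1+N_2L^2/\lambda}{\delta}},\qquad b=\Big(\sqrt\lambda+\frac{\sqrt\lambda}{\sqrt{N_2}L}+2\Big)S,\qquad\gamma=\max_{x\in\mathcal X}|x^\top\theta^\star|.$$

*Then, with probability at least $1-\delta-2d^{-10}$,*

$$\mathcal R_{N_2}\le2\sqrt{2dN_2\log\Big(1+\frac{N_2L^2}{\lambda}\Big)}\;\big(a+\max(b,\gamma)\big).\tag{4}$$

*If $\gamma\le b$, and in particular if $L\le\sqrt\lambda+2$, this is exactly the bound of [1, Theorem 5.2].*

**Remark 5.3.** The conclusions differ from those printed in [1] in two places. Appendix E shows that the printed version fails in each.

(i) The regret bound in [1] has $b$ in place of $\max(b,\gamma)$. Its proof uses the form of [9, Lemma 11] that requires $\lambda\ge\max(1,L^2)$. Under that requirement $\gamma\le LS\le b$, so the two bounds coincide.

(ii) The auxiliary set $\beta_n'$ in [1, Theorem 5.1] has the radius in (3) with $r\log(1/\delta)$ in place of $2\log(1/\delta)$. Theorem 5.1 proves its validity for $r\ge2$, and it can fail for $r=1$. The algorithm does not use $\beta_n'$, and (4) holds for $r=1$ too.

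### 5.3 Proof Sketch (Details in Appendices C and D)

Append $\sqrt\lambda I_d$ to the design matrix. The $\bar V_n$-norm becomes a Euclidean norm, and the fitted vector becomes an orthogonal projection of rank $r$. The error splits into projected noise, regularization bias and representation error. The last two are bounded at once because projections are contractions. A mixture martingale in dimension $r$ bounds the first. Optimism and a telescoping determinant then give the regret.

## 6 Conclusion

We proved the transfer theorem of [1] directly from its model assumptions, using a conditional Gaussian law upstream and a projection identity downstream. Only Proposition 4.1 uses Gaussian features. A recovery guarantee for any other source design would yield the same regret bound.

## References

[1] J. Lin and S. Moothedath. Provably efficient multi-task meta bandit learning via shared representations. *NeurIPS*, 2025.

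[2] S. Nayer and N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. *IEEE Transactions on Information Theory*, 69(2):1177–1202, 2023.

[3] J. Lin, S. Moothedath, and N. Vaswani. Fast and sample efficient multi-task representation learning in stochastic contextual bandits. *ICML*, 2024.

[4] N. Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: A simple proof. *IEEE Transactions on Information Theory*, 2024.

[5] A. P. Singh and N. Vaswani. Noisy low rank column-wise sensing. arXiv:2409.08384, 2024.

[6] K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327, 1991.

[7] X. Niu, L. Su, J. Xu, and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

[8] T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

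[9] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[10] S. Lale, K. Azizzadenesheli, A. Anandkumar, and B. Hassibi. Stochastic linear bandits with hidden low rank structure. arXiv:1901.09490, 2019.

[11] D. W. Marquardt. Generalized inverses, ridge regression, biased linear estimation, and nonlinear estimation. *Technometrics*, 12:591–612, 1970.

[12] J. Lin and S. Moothedath. RepUCB: Representation learning-based UCB for heterogeneous multi-task linear bandits. arXiv:2604.00531, 2026.

[13] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

## A Preliminaries

- **Hoeffding's inequality.** The average of $N$ independent variables in $[0,R]$ falls below its mean by $\epsilon$ or more with probability at most $e^{-2N\epsilon^2/R^2}$.
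- **Nets** [13, Lemmas 5.2 and 5.4]. There is a set $\mathcal Z$ of at most $9^d$ unit vectors such that $\|D\|\le2\max_{z\in\mathcal Z}|z^\top Dz|$ for every symmetric $d\times d$ matrix $D$.
- **Weyl's inequality.** For symmetric $K$ and $D$, corresponding ordered eigenvalues of $K$ and $K+D$ differ by at most $\|D\|$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

## B Proof of Proposition 4.1

We may assume $\delta_0<1$. Put

$$\nu_t^2=\|\theta_t^\star\|^2+\sigma^2,\qquad p_t=\frac1{N_1\nu_t^2}\sum_n\tilde y_{n,t}^2.$$

**Step 1: The rewards.** The variables $g_{n,t}=y_{n,t}/\nu_t$ are independent standard Gaussians. Let $\mathcal E$ be the event that, for all $t$,

$$\frac1{N_1}\sum_ng_{n,t}^2\mathbf 1\{|g_{n,t}|\le2\}\ge\frac12\qquad\text{and}\qquad\frac1{N_1}\sum_ng_{n,t}^2\le2.$$

Since $\mathbb E[g^2\mathbf 1\{|g|\le2\}]>0.7$, the first inequality fails with probability at most $e^{-N_1/200}$ by Hoeffding's inequality. Since $\mathbb Ee^{g^2/4}=\sqrt2$, the second fails with probability at most $(2/e)^{N_1/2}$ by Markov's inequality. Hence $\mathbb P(\mathcal E^c)\le2Te^{-N_1/200}\le d^{-10}$.

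On $\mathcal E$ we have $\alpha\ge\frac92\mu^2(l^2+\sigma^2)\ge4\nu_t^2$. Every sample with $|g_{n,t}|\le2$ therefore survives truncation, and $\frac12\le p_t\le2$ for all $t$. For the rest of the proof, condition on all the rewards and assume that they lie in $\mathcal E$.

**Step 2: The conditional law.** The pairs $(x_{n,t},y_{n,t})$ are independent, and each is jointly Gaussian. So the features are conditionally independent, with

$$x_{n,t}\sim\mathcal N\big(y_{n,t}\theta_t^\star/\nu_t^2,\ I-\theta_t^\star\theta_t^{\star\top}/\nu_t^2\big).$$

The weights $\tilde y_{n,t}$ are now constants, and $\tilde y_{n,t}y_{n,t}=\tilde y_{n,t}^2$. Thus the columns of $M$ are independent, with

$$m_t\sim\mathcal N\Big(p_t\theta_t^\star,\ \frac{p_t}{N_1}\big(\nu_t^2I-\theta_t^\star\theta_t^{\star\top}\big)\Big).\tag{5}$$

It follows that $\mathbb E[MM^\top]=K+\tau I$ for a scalar $\tau$, where

$$K=\sum_tp_t\Big(p_t-\frac1{N_1}\Big)\theta_t^\star\theta_t^{\star\top}\succeq\frac18\Theta^\star\Theta^{\star\top}$$

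because $N_1\ge4$. Hence $K$ has the same range as $B^\star$, and $\|K^\dagger\|\le8/\sigma_{\min}^2$.

**Step 3: Concentration.** Let $D=MM^\top-K-\tau I$. Fix a unit vector $z$ and put $Z_t=z^\top m_t$, so that $z^\top Dz=\sum_t(Z_t^2-\mathbb EZ_t^2)$. By (5), the $Z_t$ are independent Gaussians with means $\omega_t=p_tz^\top\theta_t^\star$ and variances $v_t\le2\nu_t^2/N_1\le4\|\theta_t^\star\|^2/N_1$. By (1) and $N_1\ge4r$,

$$v_t\le v:=\frac{4\mu^2r\sigma_{\max}^2}{N_1T},\qquad\sum_t(\omega_t^2+v_t)\le4\sigma_{\max}^2+\frac{4r\sigma_{\max}^2}{N_1}\le5\sigma_{\max}^2.$$

For $|h|\le1/(4v)$, the Gaussian integral gives

$$\log\mathbb Ee^{h(Z_t^2-\mathbb EZ_t^2)}=\frac{2h^2v_t\omega_t^2}{1-2hv_t}-\frac12\log(1-2hv_t)-hv_t\le4h^2v(\omega_t^2+v_t),$$

where we used $-\log(1-\xi)-\xi\le\xi^2$ for $|\xi|\le\frac12$. Summing over $t$ yields $\log\mathbb Ee^{hz^\top Dz}\le20h^2v\sigma_{\max}^2$.

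Take $\epsilon=\delta_0\sigma_{\min}^2/32$ and $h=\pm\epsilon/(40v\sigma_{\max}^2)$, which satisfies $|h|\le1/(4v)$. Markov's inequality and a union bound over $\mathcal Z$ give

$$\mathbb P(\|D\|>2\epsilon)\le2\cdot9^d\exp\Big(-\frac{\epsilon^2}{80v\sigma_{\max}^2}\Big)=2\cdot9^d\exp\Big(-\frac{\delta_0^2N_1T}{5\cdot2^{16}\mu^2\kappa^4r}\Big)\le d^{-10},$$

where the last step uses (2).

**Step 4: The eigenvectors.** This is the elementary low-rank case of the Davis–Kahan argument. Suppose $\|D\|\le2\epsilon$, and let $Q=I-\widehat B\widehat B^\top$. The columns of $\widehat B$ are the top $r$ eigenvectors of $MM^\top-\tau I=K+D$. Since $K\succeq0$ has rank $r$, Weyl's inequality bounds the other eigenvalues in absolute value by $2\epsilon$. Thus $\|Q(K+D)\|\le2\epsilon$, so $\|QK\|\le4\epsilon$ and

$$\mathrm{SD}(\widehat B,B^\star)=\|QKK^\dagger B^\star\|\le32\epsilon/\sigma_{\min}^2=\delta_0.$$

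The failure probabilities in Steps 1 and 3 sum to at most $2d^{-10}$. ∎

## C Proof of Theorem 5.1

**Step 1: The projection identity.** Let $A=\binom{\Phi_n}{\sqrt\lambda I_d}$, so that $A^\top A=\bar V_n$ and $\|A\|\le\sqrt\lambda+\sqrt nL$. The orthogonal projection onto the range of $A\widehat B$ is $\Pi=A\widehat BV_n^{-1}\widehat B^\top A^\top$. By definition,

$$A\widehat\theta_n=\Pi\binom{Y_n}{0},\qquad\binom{Y_n}{0}=A\theta^\star+\binom{H_n}{-\sqrt\lambda\,\theta^\star}.$$

With $Q=I-\widehat B\widehat B^\top$ we have $(I-\Pi)A=(I-\Pi)AQ$. Therefore

$$A(\widehat\theta_n-\theta^\star)=\Pi\binom{H_n}{0}-\Pi\binom{0}{\sqrt\lambda\,\theta^\star}-(I-\Pi)AQ\theta^\star.$$

The first term has norm $\|s_n\|_{V_n^{-1}}$, where $s_n=\widehat B^\top\Phi_n^\top H_n$. On the event of Proposition 4.1, $\|Q\theta^\star\|\le\delta_0S$. Since projections are contractions, on that event

$$\|\widehat\theta_n-\theta^\star\|_{\bar V_n}\le\|s_n\|_{V_n^{-1}}+\sqrt\lambda S+(\sqrt\lambda+\sqrt nL)\delta_0S.\tag{6}$$

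**Step 2: The noise.** If $\sigma=0$, then $s_n=0$. Otherwise, condition on the source data. For each $w\in\mathbb R^r$, the noise assumption makes

$$\exp\Big(\frac{w^\top s_n-\frac12\|\Phi_n\widehat Bw\|^2}{\sigma^2}\Big)$$

a nonnegative supermartingale started at $1$. So is its average over $w\sim\mathcal N(0,\sigma^2\lambda^{-1}I_r)$. Completing the square shows that this average equals

$$\det(V_n/\lambda)^{-1/2}\exp\big(\|s_n\|_{V_n^{-1}}^2/(2\sigma^2)\big).$$

By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$ for all $n$. Then $\|s_n\|_{V_n^{-1}}$ is at most the first term of $\rho_n$. Together with (6) and a union bound, this proves the first claim.

Finally, the $r$ eigenvalues of $V_n/\lambda$ are at most $1+nL^2/\lambda$. Substituting this and $\delta_0=1/(L\sqrt{N_2})$ into $\rho_n$ gives (3). ∎

## D Proof of Theorem 5.2

Work on the event of Theorem 5.1. By (3), every radius is at most $\rho:=\sqrt2a+b$. Put $q_n=\|x_n\|_{\bar V_{n-1}^{-1}}^2$. Both $\theta^\star$ and $\tilde\theta_n$ lie in $\beta_{n-1}$, so optimism gives

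$$\Delta_n\le x_n^\top(\tilde\theta_n-\theta^\star)\le2\rho\sqrt{q_n}.$$

Also $0\le\Delta_n\le2\gamma$. The minimum of $\gamma^2$ and $\rho^2q_n$ is at most their average with weights $q_n/(1+q_n)$ and $1/(1+q_n)$. Hence

$$\Delta_n^2\le4(\gamma^2+\rho^2)\frac{q_n}{1+q_n}\le8(a+\bar b)^2\log(1+q_n),\qquad\bar b:=\max(b,\gamma),$$

where we used $\bar b^2+(\sqrt2a+\bar b)^2\le2(a+\bar b)^2$. Since $\det\bar V_n=(1+q_n)\det\bar V_{n-1}$,

$$\sum_{n=1}^{N_2}\log(1+q_n)=\log\det(\bar V_{N_2}/\lambda)\le d\log(1+N_2L^2/\lambda).$$

Now $\mathcal R_{N_2}\le\big(N_2\sum_n\Delta_n^2\big)^{1/2}$ gives (4). The last assertion follows from $\gamma\le LS$. ∎

## E Examples for Remark 5.3

These examples are not part of the proof. In both, take $N_1$ and then the scale of $\Theta^\star$ large enough to meet all the source hypotheses of [1].

**(i) The normalization cannot be dropped.** Let $N_2=\lambda=S=1$, $\sigma=0$ and $\delta=1/4$. Let $\mathcal X=\{\pm Lz\}$ for a unit vector $z$ in the range of $B^\star$. The first action does not depend on the target parameter. So for one of $\theta^\star=\pm z$, the regret is $2L$ with probability at least $1/2>\delta+2d^{-10}$. The printed bound is $2\sqrt{2d\log(1+L^2)}\,(3+1/L)$, which is less than $2L$ for large $L$.

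**(ii) The set $\beta_n'$ can fail in rank one.** Let $r=\lambda=L=S=\sigma=1$, $\theta^\star=0$, $\mathcal X=\{B^\star\}$ and $n=N_2=101$, with Gaussian target noise. On the event of Proposition 4.1, $k:=101(\widehat B^\top B^\star)^2\ge100$. Given the source data, $\|\widehat\theta_n-\theta^\star\|_{\bar V_n}$ has the law of $|g|\sqrt{k/(1+k)}$ for a standard Gaussian $g$. The radius of $\beta_n'$ is at most $\sqrt{\log(102/\delta)}+4$. So $\theta^\star\notin\beta_n'$ with probability at least $\delta^{0.505+o(1)}$ as $\delta\to0$, uniformly in $d$. This exceeds $\delta+2d^{-10}$ when $\delta$ is small and $d$ is then chosen large.
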